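# Exact Inference in Subquadratic Time for Poisson Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability generating functions make exact inference possible in hidden Markov models with unbounded latent counts. For a Poisson HMM with $K$ time steps and total observed count $Y$, Winner and Sheldon compute the likelihood in $O(KY^2)$ arithmetic operations. Fast polynomial arithmetic lowers this to $\tilde O(KY)$, which is the total size of the forward messages. We give an exact algorithm that skips most of these messages and uses $O(K+Y^{13/8+\varepsilon})$ operations for every $\varepsilon>0$. The exponent is $(\omega+1)/2$, where $\omega$ is the exponent of matrix multiplication. All posterior means and variances follow in $O((K+Y)^{13/8+\varepsilon})$ operations. We also give a backward algorithm that finds the generating functions of all posterior marginals in $\tilde O(KY)$ operations, down from $O(KY^3(K+\log Y))$. A subquadratic bound extends to birth–death models with negative binomial immigration.

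## 1 Introduction

The cost of the forward algorithm for a hidden Markov model (HMM) is governed by the size of its messages. With finitely many states, or with Gaussian states, this size is fixed, and inference is linear in the length of the series. Latent counts behave differently. Winner and Sheldon [18] showed that the messages of a Poisson HMM have an exact finite description: each probability generating function (PGF) is a polynomial times an exponential. But the polynomial gains one degree for every individual counted. After $K$ surveys with total count $Y$, the forward pass has typically written on the order of $KY$ coefficients. When counts are of bounded average size this is quadratic in $K$, however fast each step is made.

This paper shows that exact inference does not need to pay that cost. We combine consecutive time steps into a single differential operator, and move the message across all of them at once. The difficulty is to apply the combined operator faster than its constituent steps.

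A small example shows how we do so. Let $\theta=s\,\frac{d}{ds}$, so that $\theta s^n=ns^n$. Any cubic can be written as
$$v_0+v_1s+v_2s^2+v_3s^3=\big[V_0(\theta)+sV_1(\theta)\big](1+s^2),$$
where $V_0$ is the line through $(0,v_0),(2,v_2)$ and $V_1$ is the line through $(0,v_1),(2,v_3)$. In the same way, a message with $m^2$ coefficients is an operator of order less than $m$ acting on a fixed sparse polynomial. Updating the message then amounts to multiplying two operators, which takes one product of matrices of dimension $O(m)$. With $m\approx\sqrt Y$, about $\sqrt Y$ updates cover the whole series.

Our main result, Theorem 2, is that the likelihood can be computed exactly in
$$O(K)+\tilde O\big(Y\cdot\min\{K,\;Y^{(\omega-1)/2}\}\big)$$
operations, for all data and all time-varying parameters. The recent bound of $9/4$ on the matrix multiplication exponent [15, 16] gives $O(K+Y^{13/8+\varepsilon})$. The result is subquadratic without that bound too: the exponent of $Y$ is below $1.686$ using [10], and below $1.904$ using Strassen's algorithm. The gain over $\tilde O(KY)$ is polynomial whenever the average count $Y/K$ is at most $K^{3/5-\varepsilon}$. For larger counts our bound is $\tilde O(KY)$.

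| Task | Earlier bound | One step at a time, with fast arithmetic | With blocks |
|---|---|---|---|
| Likelihood | $K^3$ [18] | $K^2$ ([17] with [13]) | $K^{13/8}$ (Theorem 2) |
| PGFs of all marginals | $K^5$ [18] | $K^2$ (Theorem 4) | output has size $K^2$ |
| All means and variances | $K^5$ [18] | $K^2$ (Theorem 4) | $K^{13/8}$ (Theorem 5) |
| Birth–death likelihood | $K^{3.5}$ [17] | $K^2$ ([17] with [13]) | $K^{7/4}$ (Theorem 6) |

Table 1: Operation counts when $Y=\Theta(K)$, omitting factors $K^{\varepsilon}$.

**Related work.** Winner, Sujono and Sheldon [19] extended PGF inference to general offspring and immigration distributions by automatic differentiation, and Zaiser et al. [20] extended it to probabilistic programs. The refinement in [17] uses $O(K)$ operations on power series of order $Y$, costs $O(KY^{2.5})$ as implemented, and also yields gradients. Substituting the near-linear composition algorithm of Kinoshita and Li [13] gives $\tilde O(KY)$, which we take as the bound to beat. Exact forward and backward recursions with growing messages are also known for certain diffusions [14].

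Our tools come from computer algebra. Multiplying the steps of a recurrence in blocks is the classical baby-step/giant-step strategy [7]. Van der Hoeven [12] reduced products of differential operators to matrix products; see also [3, 4]. Proposition 1 and the matrix product inside Proposition 2 adapt his method. The closest precedent for Proposition 2 is due to Bostan and Schost [5], who apply an operator to a polynomial by a scheme modeled on Brent and Kung [6]. For order $m$, such a scheme writes out about $\sqrt m$ derivatives of the argument, which is already $m^{5/2}$ numbers at our sizes. Encoding the argument as an operator avoids this.

## 2 The Poisson Hidden Markov Model

We use the model and notation of [18]. Let $\rho\circ n$ denote a $\mathrm{Binomial}(n,\rho)$ variable. Starting from $n_0=0$, the latent populations and observed counts are
$$n_k=\mathrm{Poisson}(\lambda_k)+\delta_{k-1}\circ n_{k-1},\qquad y_k=\rho_k\circ n_k,\qquad k=1,\dots,K.$$
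The parameters $\lambda_k\ge0$ and $\delta_{k-1},\rho_k\in[0,1]$ are arbitrary. Put $Y=\sum_k y_k$.

**Existing approaches.** Truncating $n_k$, as in [8], gives a finite HMM and an approximate likelihood. The exact method works with the PGF $A_k(s)=\sum_n\alpha_k(n)s^n$ of the forward message $\alpha_k(n)=p(n_k=n,y_{1:k})$. By [18, Algorithm 2], $A_0=1$ and
$$\Gamma_k(u)=A_{k-1}(\delta_{k-1}u+1-\delta_{k-1})\,e^{\lambda_k(u-1)},\qquad A_k(s)=\frac{(\rho_ks)^{y_k}}{y_k!}\,\Gamma_k^{(y_k)}\big((1-\rho_k)s\big).\tag{1}$$
The likelihood is $p(y_{1:K})=A_K(1)$.

**Cost model.** As in [18], we count exact scalar operations, including evaluations of $\exp$. The notation $\tilde O$ hides polylogarithmic factors. From now on, $\omega\in(2,3]$ is any number such that $n\times n$ matrices can be multiplied with $O(n^\omega)$ additions, subtractions and multiplications, using rational constants. Every $\omega\in(9/4,3]$ qualifies [15, 16].

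## 3 Variable Elimination with Transfer Operators

Eliminating the latent variables inside a time interval leaves a linear map from the incoming message to the outgoing one. We begin with a representation for these maps. Write $\partial$ for differentiation, $(x)_j=x(x-1)\cdots(x-j+1)$, and $[s^n]f$ for the coefficient of $s^n$ in $f$. We use the convention $0^0=1$.

**Transfer operators.** A *transfer operator of weight $m$* is a map on polynomials of the form
$$(Tf)(s)=\sum_{i,j=0}^m C_{ij}\,s^i f^{(j)}(\varphi(s)),$$
where $\varphi$ is affine and possibly constant. We store $\varphi$ and the *symbol* $C(s,z)=\sum C_{ij}s^iz^j$. The weight is only an upper bound, so it may be increased freely. Note that $\deg Tf\le\deg f+m$.

**Elementary operators.** Two kinds of transfer operator of weight $w$ are described by $O(w+1)$ numbers. We call them *elementary*:
$$f\mapsto P(s)\,\big[Q(\partial)f\big](\varphi(s))\quad(\deg P,\deg Q\le w),\qquad\qquad f\mapsto\sum_{j=0}^w\xi_j\,s^j(\partial+a)^jf.$$

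### 3.1 Operations on Transfer Operators

We need four operations. Their proofs are in the supplementary material. The first joins adjacent intervals.

**Proposition 1** (Composition). *Let $T,T'$ have weights $m,m'$ and affine maps $\varphi,\varphi'$. Then $T'T$ is a transfer operator with weight $m+m'$ and affine map $\varphi\circ\varphi'$. It can be computed in $\tilde O((m+m'+1)^\omega)$ operations.*

The second is the source of the speedup. Handling the $m+1$ derivatives separately would cost $\tilde O(m^3)$.

**Proposition 2** (Application). *If $T$ has weight $m\ge1$ and $\deg f<m^2$, then $Tf$ can be computed in $\tilde O(m^\omega)$ operations.*

Combining the two lets us traverse a long chain, and also read a few coefficients from each polynomial that we skip. The *jet of order $r$* of $f$ at $x$ is the list $f(x),f'(x),\dots,f^{(r)}(x)$.

**Proposition 3** (Chains). *Let $T_1,\dots,T_K$ be elementary with weights $w_1,\dots,w_K$ summing to $W$. Put $f_0=1$ and $f_k=T_kf_{k-1}$. Then $f_K$ can be computed in $O(K)+\tilde O(W^{(\omega+1)/2})$ operations. For fixed weights, the computation is a straight-line program using $+,-,\times$ and rational constants.*

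**Proposition 4** (Probing). *In the setting of Proposition 3, suppose every $w_k\ge1$, and let points $x_1,\dots,x_K$ be given. The jets of order $w_k$ of $f_k$ at $x_k$, for all $k$, can be computed in a total of $\tilde O(W^{(\omega+1)/2})$ operations.*

### 3.2 The BLOCK-FORWARD Algorithm for Poisson HMMs

The exponential parts of the messages do not depend on the data, so we compute them first. Set $a_0=c_0=0$ and
$$\mu_k=\lambda_k+\delta_{k-1}a_{k-1},\qquad a_k=(1-\rho_k)\mu_k,\qquad c_k=c_{k-1}+\rho_k\mu_k.$$
Let $\varphi_k(s)=\delta_{k-1}(1-\rho_k)s+1-\delta_{k-1}$, and define an elementary operator of weight $y_k$ by
$$(T_kf)(s)=\frac{(\rho_ks)^{y_k}}{y_k!}\,\big[(\delta_{k-1}\partial+\mu_k)^{y_k}f\big](\varphi_k(s)).\tag{2}$$
The following is Theorem 1 of [18] in operator form.

**Theorem 1.** *For every $k$, $A_k(s)=f_k(s)\,e^{a_k(s-1)-c_k}$, where $f_0=1$ and $f_k=T_kf_{k-1}$.*

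*Proof.* The claim holds for $k=0$. Assume it for $k-1$, and write $\delta=\delta_{k-1}$. By (1),
$$\Gamma_k(u)=f_{k-1}(\delta u+1-\delta)\,e^{\mu_k(u-1)-c_{k-1}}.$$
Differentiating this expression replaces $f_{k-1}$ by $(\delta\partial+\mu_k)f_{k-1}$. Do so $y_k$ times and set $u=(1-\rho_k)s$. The argument of the polynomial becomes $\varphi_k(s)$, and the exponent becomes $a_k(s-1)-c_k$. $\square$

> **Algorithm 1** BLOCK-FORWARD
>
> 1. Compute the scalars $\mu_k,a_k,c_k$ and the operators (2).
> 2. Merge each maximal run of weight-0 operators into one operator, and give it weight 1. Let $W'$ be the resulting total weight, and let $m=\lfloor\sqrt{W'}\rfloor+1$.
> 3. From left to right, cut the list into maximal blocks of total weight at most $m$. An operator of weight greater than $m$ forms its own block.
> 4. Set $f=1$ and process the blocks in order. If a block has one operator, apply it to $f$ directly. Otherwise compose its operators along a balanced binary tree (Proposition 1), and apply the product to $f$ (Proposition 2).
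> 5. Return $f_K=f$ and the likelihood $f(1)e^{-c_K}$.

**Implementation and Complexity.** Lines 2–4 are the procedure behind Proposition 3. They form only $O(\sqrt Y+1)$ of the messages. When $K<Y^{(\omega-1)/2}$, we instead apply the operators one at a time.

**Theorem 2.** *The likelihood of a Poisson HMM, its gradient with respect to all parameters, and the final PGF $A_K$ can be computed exactly in*
$$O(K)+\tilde O\big(Y\cdot\min\{K,\;Y^{(\omega-1)/2}\}\big)$$
*operations. In particular, $O(K+Y^{13/8+\varepsilon})$ operations suffice for every $\varepsilon>0$.*

### 3.3 Computing Marginals by a Backward Pass

Winner and Sheldon [18, Section 3.3] left open whether the backward algorithm has a polynomial-time implementation with generating functions. They computed each marginal by a separate elimination with bivariate PGFs.

The backward pass becomes as simple as the forward pass if we use *exponential* generating functions. Let $\beta_k(n)$ be the probability of $y_{k+1:K}$ when the chain is started from $n_k=n$, and put $B_k(t)=\sum_n\beta_k(n)t^n/n!$. Write $\nu_k(t)=\lambda_k+\delta_{k-1}t$. Starting from $b_K=1$ and $d_K=0$, define
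$$b_{k-1}=\varphi_k(b_k),\qquad d_{k-1}=d_k+\lambda_k\big(1-(1-\rho_k)b_k\big),$$
$$(S_kg)(t)=\frac{(\rho_k\nu_k(t))^{y_k}}{y_k!}\,\big[(\partial+b_k)^{y_k}g\big]\big((1-\rho_k)\nu_k(t)\big).$$
Each $S_k$ is elementary of weight $y_k$.

**Theorem 3.** *For every $k$, $B_k(t)=g_k(t)\,e^{b_kt-d_k}$, where $g_K=1$ and $g_{k-1}=S_kg_k$. The PGF of $p(n_k,y_{1:K})$ is $\eta_k(s)\,e^{a_kb_ks-a_k-c_k-d_k}$ for a polynomial $\eta_k$ of degree at most $Y$.*

**Theorem 4.** *The PGFs of all $K$ unnormalized marginals can be computed in $O(K)+\tilde O(KY)$ operations.*

This is nearly linear in the $K(Y+1)$ coefficients that are returned.

### 3.4 Extracting Posterior Probabilities and Moments

The usual posterior summaries are much smaller than the full PGFs, and they can be found without forming those PGFs.

**Theorem 5.** *Suppose $p(y_{1:K})>0$, and let $r\ge1$ be an integer. In a total of $\tilde O\big((Y+rK)^{(\omega+1)/2}\big)$ operations one can compute the following for all $k=1,\dots,K$:*

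(i) *the prefix likelihood $p(y_{1:k})$;*

(ii) *the probabilities $\Pr(n_k=\ell\mid y_{1:K})$ for $0\le\ell\le y_k+r$;*

(iii) *the factorial moments $\mathbb E[(n_k)_j\mid y_{1:K}]$ for $1\le j\le r$.*

Taking $r=2$ gives all posterior means and variances. A small $r$ also suffices in (ii) when the prior means are at most a constant $\Lambda$. Each $n_k$ is then Poisson with mean at most $\Lambda$, so the omitted posterior mass, averaged over the data, is at most $\Pr(n_k>r)\le\Lambda^{r+1}/(r+1)!$.

## 4 Extension to Birth–Death Models

In the integer HMM of [19], each individual present at time $k-1$ is independently replaced by a number of individuals with PGF $F_k$, and the number of immigrants has PGF $G_k$. By [17, Proposition 1], recurrence (1) holds with its first equation replaced by
$$\Gamma_k(u)=A_{k-1}(F_k(u))\,G_k(u).\tag{3}$$
The messages no longer have the form of Theorem 1, but blocks still give a subquadratic algorithm for a broad class.

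**Theorem 6.** *Suppose that, for every $k$:*

- *$0<\rho_k<1$;*
- *$F_k$ is a nonconstant ratio of polynomials of degree at most one;*
- *$G_k'/G_k$ is a rational function, given in lowest terms, whose degree is bounded by a fixed constant.*

*Then the likelihood can be computed exactly with one evaluation of each $G_k$ and $\tilde O\big((K+Y)^{1+\omega/3}\big)$ further operations. In particular, $O((K+Y)^{7/4+\varepsilon})$ operations suffice for every $\varepsilon>0$.*

The theorem allows Bernoulli, geometric and zero-modified geometric offspring, together with Poisson, binomial, geometric or negative binomial immigration. It therefore covers a linear birth–death–immigration process counted imperfectly at arbitrary times.

## 5 Conclusion

For long series, the likelihood and all posterior means and variances of a Poisson HMM can be computed in polynomially fewer operations than it takes to list the forward messages. These are bounds on exact arithmetic. The algorithms use interpolation and fast matrix multiplication, and we make no claim about their floating-point stability or their speed at practical sizes. Two questions remain open: whether $\tilde O(KY)$ can be beaten for short series with large counts, and whether the likelihood can be computed in nearly linear time.

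# Supplementary Material

## A Proofs — Operations on Transfer Operators

**Polynomial arithmetic.** The following tasks cost $\tilde O(n)$ when inputs and outputs have total size $O(n)$ [6, 11]:

- polynomial multiplication, multipoint evaluation and interpolation;
- simultaneous reduction modulo several polynomials, and Chinese remaindering;
- inversion and exponentiation of truncated power series.

Bivariate polynomials of degree $O(n)$ in each variable can be multiplied in $\tilde O(n^2)$ operations.

We also use two standard convolution identities (cf. [1]). First, for $Q(z)=\sum_jQ_jz^j$,
$$i!\,[s^i]\,Q(\partial)f=\sum_jQ_j\,(i+j)!\,[s^{i+j}]f.$$
Thus $Q(\partial)f$ costs one polynomial multiplication. The same holds for the shift $f(s+x)=e^{x\partial}f$, and hence for every affine substitution. Second, if $V(x)=\sum_j\gamma_j(x)_j$, then
$$\sum_{n\ge0}V(n)\frac{z^n}{n!}=e^z\sum_j\gamma_jz^j.\tag{4}$$
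So we can convert in nearly linear time among the $\gamma_j$, the values $V(0),V(1),\dots$, and the ordinary coefficients of $V$.

**Lemma 1.** *For an elementary operator of weight $w$, the symbol can be computed in $O((w+1)^2)$ operations. The operator can be applied to a polynomial of degree at most $n$ in $\tilde O(n+w+1)$ operations.*

*Proof.* The two symbols are $P(s)Q(z)$ and $\sum_j\xi_js^j(z+a)^j$, which we expand directly. An operator of the first kind is applied by computing $Q(\partial)f$, substituting $\varphi$, and multiplying by $P$. For the second kind, the output is
$$e^{-as}\sum_j\xi_js^j\partial^j\big(e^{as}f\big).$$
The sum multiplies the coefficient of $s^i$ in $e^{as}f$ by $\sum_j\xi_j(i)_j$, and (4) gives these multipliers. The output has degree at most $n+w$, so we may work modulo $s^{n+w+1}$. $\square$

*Proof of Proposition 1.* By the Leibniz rule, $(Tf)^{(j')}(u)$ for $j'\le m'$ is a linear combination of terms $u^if^{(j)}(\varphi(u))$ with $i\le m$ and $j\le m+m'$. The coefficients do not depend on $f$. Substituting $u=\varphi'(s)$ and multiplying by $s^{i'}$ with $i'\le m'$ gives the claimed form of $T'T$.

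For any transfer operator, $T(s^n)=\sum_{i,\,j\le n}C_{ij}s^i(n)_j\varphi(s)^{n-j}$. Hence
$$\sum_{n\ge0}T(s^n)\frac{z^n}{n!}=C(s,z)\,e^{z\varphi(s)}.\tag{5}$$
Put $w=m+m'$. By (5), one truncated bivariate product gives the matrix of $T$ on polynomials of degree at most $w$. Another gives the matrix of $T'$ on polynomials of degree at most $2w$. Both matrices have dimensions $O(w+1)$, and their product lists $T'T(s^n)$ for $n\le w$.

This is the left side of (5) for $T'T$, modulo $z^{w+1}$. Multiplying by $e^{-z\varphi(\varphi'(s))}$ modulo $z^{w+1}$ recovers the whole symbol, because its degree in $z$ is at most $w$. The matrix product dominates the cost. $\square$

*Proof of Proposition 2.* There are three steps.

*Step 1: reduce to a banded sum.* Write $\varphi(s)=qs+q_0$. After replacing $f(s)$ by $f(s+q_0)$, we may assume $q_0=0$. The images $T(s^n)$ for $n<m$ come from (5), so the terms of $f$ of degree less than $m$ are handled in $\tilde O(m^2)$ operations.

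For the other terms, the definition of $T$ gives, for $n\ge0$,
$$T(s^{m+n})=q^n\sum_{d=0}^{2m}P_d(n)\,s^{n+d},\qquad P_d(x)=\sum_{\substack{0\le i,j\le m\\ m+i-j=d}}C_{ij}\,q^{m-j}\,(m+x)_j.$$
Each $P_d$ has degree at most $m$. All powers of $q$ are nonnegative, so the case $q=0$ is included. Put $v_n=q^n[s^{m+n}]f$ for $0\le n<m^2$. It remains to compute
$$R(s)=\sum_{n=0}^{m^2-1}\sum_{d=0}^{2m}P_d(n)\,v_n\,s^{n+d}.$$

*Step 2: encode the message.* For $0\le\ell<m$, interpolate the polynomial $V_\ell$ of degree less than $m$ with
$$V_\ell(mt)=v_{mt+\ell}\qquad(0\le t<m).$$
This costs $\tilde O(m^2)$ in total. Set $P_d=0$ and $V_\ell=0$ for indices outside their ranges, and define
$$U_h(x)=\sum_{\ell=0}^{m-1}P_{h-\ell}(x+\ell)\,V_\ell(x)\qquad(0\le h<3m).$$
Substituting $n=mt+\ell$ and $h=\ell+d$ in the definition of $R$ gives
$$R(s)=\sum_{t=0}^{m-1}\sum_{h=0}^{3m-1}U_h(mt)\,s^{mt+h}.\tag{6}$$

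*Step 3: evaluate at consecutive points.* Formula (6) needs $U_h$ at multiples of $m$. But $\deg U_h<2m$, so $U_h$ is determined by its values at $0,1,\dots,2m-1$. At these points the sums share their coefficients. Define matrices
$$\mathbf P_{u,w}=P_{u-w}(w),\qquad \mathbf V_{w,x}=V_{w-x}(x)\qquad(0\le u<5m,\ \ 0\le w<3m,\ \ 0\le x<2m).$$
We fill $\mathbf P$ using (4) once for each $P_d$, and $\mathbf V$ using one multipoint evaluation for each $V_\ell$. This costs $\tilde O(m^2)$. For $0\le x<2m$ and $0\le h<3m$, the substitution $w=x+\ell$ gives
$$(\mathbf{PV})_{x+h,\,x}=\sum_{w=0}^{3m-1}P_{x+h-w}(w)\,V_{w-x}(x)=\sum_{\ell=0}^{m-1}P_{h-\ell}(x+\ell)\,V_\ell(x)=U_h(x).$$
All indices are in range, since $x+\ell<3m$ and $x+h<5m$.

One matrix product, at cost $O(m^\omega)$, therefore gives $2m$ values of every $U_h$. Interpolate each $U_h$, evaluate it at $0,m,\dots,(m-1)m$, and add up (6). These last operations cost $\tilde O(m^2)$. $\square$

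## B Implementation of BLOCK-FORWARD

*Proof of Proposition 3.* Run Lines 2–4 of Algorithm 1. An operator of weight zero has the form $f\mapsto c\,f(\varphi(s))$, so two such operators compose in constant time and Line 2 costs $O(K)$. At most $W$ operators have positive weight. Hence there are at most $W+1$ merged runs, and $W'\le2W+1$. Every $f_k$ has degree at most $W'<m^2$.

Any two consecutive blocks have total weight greater than $m$. There are therefore at most $2W'/m+1=O(m)$ blocks.

A block with one operator costs $\tilde O(m^2)$ by Lemma 1. Any other block has at most $m$ operators, so its tree has depth $O(\log m)$. The symbols at the leaves cost $O(m^2)$ in total. The weights on each level sum to at most $m$, so their $\omega$th powers sum to at most $m^\omega$. By Proposition 1 the tree costs $\tilde O(m^\omega)$, and by Proposition 2 so does applying its root.

The total is $O(K)+\tilde O(m^{\omega+1})$, as claimed. All branching depends only on the weights and kinds of the operators. All interpolation nodes are fixed integers, so the only divisions are by nonzero rational constants. $\square$

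*Proof of Proposition 4.* The Leibniz rule gives the following locality property.

> If $T$ has weight $w$ and affine map $\varphi$, then the jet of order $r$ of $Tf$ at $x$ depends only on the jet of order $r+w$ of $f$ at $\varphi(x)$.

Run the algorithm of Proposition 3, keeping the trees and the polynomials at block boundaries. No merging occurs, because all weights are positive. For a block with one operator, the required jet comes from one shift of a stored polynomial. We treat every other block by recursion down its tree.

For $i<k$, put $x_{i,k}=\varphi_{i+1}\circ\dots\circ\varphi_k(x_k)$, where $\varphi_j$ is the affine map of $T_j$. A node covering the indices $I=\{i+1,\dots,j\}$, of total weight $w$, receives as input the jets of order $2w$ of $f_i$ at the points $x_{i,k}$, $k\in I$. These points can be computed in $O(w)$ operations.

At the root, $f_i$ is stored. Its jets are obtained by reduction modulo the polynomials $(s-x_{i,k})^{2w+1}$, followed by shifts. This costs $\tilde O(m^2)$.

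At a leaf $I=\{k\}$, apply $T_k$ to the Taylor polynomial of the input jet and expand the result at $x_k$. By locality, this is correct to order $w_k$.

At an internal node, let the children cover $\{i+1,\dots,h\}$ and $\{h+1,\dots,j\}$, with weights $w'$ and $w''$. The input of the left child is obtained by truncation. For the right child, proceed as follows.

1. Remove duplicates among the at most $w$ points $x_{i,k}$, using $O(w^2)$ comparisons.
2. By Chinese remaindering, find a polynomial $\tilde f$ of degree less than $w(2w+1)\le(2w)^2$ that has the given jets.
3. Apply the stored product $T_h\cdots T_{i+1}$ to $\tilde f$, using Proposition 2 with weight $2w$.
4. Take the jets of order $2w''$ of the result at the points $x_{h,k}$, $h<k\le j$.

The product in item 3 has weight $w'$, and its affine map sends $x_{h,k}$ to $x_{i,k}$. Since $2w''+w'\le2w$, locality shows that item 4 returns the jets of $f_h$.

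A node costs $\tilde O(w^\omega)$. Summing over levels as before gives $\tilde O(m^\omega)$ per block, and $\tilde O(m^{\omega+1})$ in all. $\square$

*Proof of Theorem 2.* The scalars and the descriptions of the operators (2) cost $O(K+Y)$. The total weight is $Y$, so Proposition 3 computes $f_K$ in $O(K)+\tilde O(Y^{(\omega+1)/2})$ operations. Alternatively, $K$ uses of Lemma 1 compute it in $O(K)+\tilde O(KY)$ operations. We take the cheaper method. Theorem 1 then gives $A_K$ and $p(y_{1:K})=f_K(1)e^{-c_K}$.

For fixed data, either method is a straight-line program for $f_K(1)$ and $c_K$ as polynomials in the parameters. The Baur–Strassen theorem [2] converts a straight-line program of length $L$ for a polynomial into one of length $O(L)$ for all its first partial derivatives. Applying it to $f_K(1)$ and to $c_K$ gives the gradient. $\square$

## C Implementation of the Backward Pass

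*Proof of Theorem 3.* Since $0\le\beta_k\le1$, each $B_k$ is entire. Also $B_K(t)=e^t$, as claimed.

For $t\ge0$, the number $e^{-t}B_{k-1}(t)$ is the probability of $y_{k:K}$ when $n_{k-1}\sim\mathrm{Poisson}(t)$. In that case $n_k\sim\mathrm{Poisson}(\nu)$ with $\nu=\nu_k(t)$. Its detected and undetected parts are independent Poisson variables with means $\rho_k\nu$ and $(1-\rho_k)\nu$. Therefore
$$e^{-t}B_{k-1}(t)=e^{-\nu}\frac{(\rho_k\nu)^{y_k}}{y_k!}\sum_{j\ge0}\frac{((1-\rho_k)\nu)^j}{j!}\,\beta_k(y_k+j)=e^{-\nu}\frac{(\rho_k\nu)^{y_k}}{y_k!}\,B_k^{(y_k)}\big((1-\rho_k)\nu\big).$$
Substitute $B_k(t)=g_k(t)e^{b_kt-d_k}$. The polynomial part of $B_{k-1}$ is $S_kg_k$, and its exponent is
$$t-\nu+b_k(1-\rho_k)\nu-d_k=b_{k-1}t-d_{k-1}.$$
This proves the first claim by downward induction.

Write $g_k(t)=\sum_jg_{kj}t^j$. Then $\beta_k(n)=e^{-d_k}\sum_{j\le n}g_{kj}(n)_jb_k^{n-j}$. Since $p(n_k=n,y_{1:K})=\alpha_k(n)\beta_k(n)$, the PGF of the marginal is
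$$e^{-d_k}\sum_jg_{kj}\,s^jA_k^{(j)}(b_ks).$$
By Theorem 1 this has the stated form, with
$$\eta_k(s)=\sum_jg_{kj}\,s^j\big[(\partial+a_k)^jf_k\big](b_ks).$$
Finally, $\deg\eta_k\le\deg g_k+\deg f_k\le\sum_{i>k}y_i+\sum_{i\le k}y_i=Y$. $\square$

*Proof of Theorem 4.* By Lemma 1, all $f_k$ and $g_k$ can be computed at a cost of $\tilde O(Y+1)$ each. Comparing coefficients in Theorems 1 and 3 gives
$$[s^n]\big(\eta_k(s)e^{a_kb_ks}\big)=n!\cdot[s^n]\big(f_k(s)e^{a_ks}\big)\cdot[t^n]\big(g_k(t)e^{b_kt}\big).\tag{7}$$
Two truncated products give the right side for all $n\le Y$. A third product, with $e^{-a_kb_ks}$ modulo $s^{Y+1}$, recovers $\eta_k$. $\square$

## D Proof of Theorem 5 — Extracting Probabilities and Moments

(i) Give $T_k$ the weight $y_k+r$, and apply Proposition 4 with every $x_k=1$. Then $p(y_{1:k})=f_k(1)e^{-c_k}$.

(ii) The same computation with every $x_k=0$ gives the coefficients of $f_k$ through degree $y_k+r$. Next apply Proposition 4 to the chain $S_K,\dots,S_2$, with all points equal to zero and with $S_{k+1}$ given the weight $y_{k+1}+y_k+r$. The total weight is at most $2Y+rK$, and we obtain the coefficients of each $g_k$ through degree $y_k+r$.

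The right side of (7) for all $n\le y_k+r$ now costs $\tilde O(y_k+r)$. Multiplying it by $e^{-a_k-c_k-d_k}/p(y_{1:K})$ gives the posterior probabilities.

(iii) We obtain posterior quantities as derivatives of a perturbed likelihood, in the manner of Darwiche [9]. Introduce variables $\xi_{kj}$ and the elementary operators of weight $r$
$$D_kf=f+\sum_{j=1}^r\xi_{kj}\,s^j(\partial+a_k)^jf.$$
Replacing $f$ by $D_kf$ multiplies the coefficient of $s^n$ in $f(s)e^{a_k(s-1)-c_k}$ by $1+\sum_j\xi_{kj}(n)_j$.

The forward recurrence is linear, and the induction step of Theorem 1 holds for any polynomial in place of $f_{k-1}$. Hence, with $\hat f=D_KT_K\cdots D_1T_1\,1$,
$$e^{-c_K}\hat f(1)=\sum_{n_{1:K}}p(n_{1:K},y_{1:K})\prod_{k=1}^K\Big(1+\sum_{j=1}^r\xi_{kj}(n_k)_j\Big).$$
The sum converges absolutely because the $n_k$ have moments of all orders. Its derivative with respect to $\xi_{kj}$ at $\xi=0$ is $p(y_{1:K})\,\mathbb E[(n_k)_j\mid y_{1:K}]$.

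This chain has total weight $Y+rK$. Proposition 3 gives a straight-line program of the required length for $\hat f(1)$. The Baur–Strassen theorem then gives all $rK$ derivatives at a constant multiple of that cost. $\square$

## E Proof of Theorem 6 — Birth–Death Models

We use the main theorem of [3]: over a field of characteristic zero, two operators of the form $\sum_{i<D,\,j<J}C_{ij}x^i\partial^j$ can be multiplied in $\tilde O(DJ\min\{D,J\}^{\omega-2})$ operations. We call the largest power of $\partial$ the *order* and the largest power of $x$ the *degree*.

**A common coordinate.** Define
$$s_K(x)=1+x,\qquad u_k(x)=(1-\rho_k)s_k(x),\qquad s_{k-1}(x)=F_k(u_k(x)).$$
These are nonconstant linear-fractional functions, and all of them can be computed in $O(K)$ operations. A nonconstant PGF maps $(0,1)$ into itself, so $s_k(0)\in(0,1]$ and $u_k(0)\in(0,1)$. Also $1/u_k'$ is a polynomial of degree at most two that does not vanish at zero.

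The functions $\hat A_k(x)=A_k(s_k(x))$ are analytic near zero. By (1), (3) and the chain rule,
$$\hat A_k=\frac{(\rho_ks_k)^{y_k}}{y_k!}\Big(\frac1{u_k'}\,\partial\Big)^{y_k}\big[G_k(u_k)\,\hat A_{k-1}\big],\qquad \hat A_0=1,\qquad p(y_{1:K})=\hat A_K(0).$$
Apart from the constants $1/y_k!$, this is a sequence of $K+3Y$ steps. Of these, $Y$ are differentiations. Each of the others multiplies by a series $H$, equal to $\rho_ks_k$, $1/u_k'$ or $G_k(u_k)$.

In every case $H(0)\ne0$ and $H'/H=P_H/Q_H$, for polynomials of bounded degree with $Q_H(0)\ne0$. For $G_k(u_k)$ this holds because $G_k$ is analytic and positive on $(0,1)$. Given $G_k(u_k(0))$, the data $H(0),P_H,Q_H$ take constant time to compute.

There are only $Y$ differentiations, so terms of degree greater than $Y$ in an intermediate series cannot affect $\hat A_K(0)$. Let $m=\lfloor(K+3Y)^{1/3}\rfloor+1$. Cut the steps into at most $m^2$ blocks of at most $m$ steps, and truncate to degree $Y<m^3$ after each block. It suffices to process one block in $\tilde O(m^{\omega+1})$ operations.

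**Forming a block.** Let $Q$ be the product of the denominators $Q_H$ in the block. It has degree $O(m)$, and $Q(0)\ne0$.

We maintain the composition of the steps read so far in the form $EL$. Here $L$ is a differential operator with polynomial coefficients, kept as a list of factors. The series $E$ is the product of the multipliers read so far, divided by one factor $Q$ for each differentiation. We store only $E(0)$ and the polynomial $R=QE'/E$, which has degree $O(m)$. Initially $E=L=1$.

A multiplication by $H$ replaces $E$ by $HE$ and adds $P_HQ/Q_H$ to $R$. For a differentiation we use the operator identity
$$\partial\,EL=(E/Q)\,(Q\partial+R)\,L.$$
So we add the factor $Q\partial+R$ on the left of $L$, replace $E$ by $E/Q$, and replace $R$ by $R-Q'$. Each step costs $O(m)$.

At the end, $L$ is a product of at most $m$ factors of order one and degree $O(m)$. Multiply them along a balanced binary tree. A node with $i$ factors has order $i$ and degree $O(im)$, so it costs $\tilde O(mi^\omega)$ by [3]. The whole tree costs $\tilde O(m^{\omega+1})$, and $L$ has order at most $m$ and degree $O(m^2)$. The series $E=E(0)\exp\int_0^xR/Q$ is computed through degree $Y$ in $\tilde O(m^3)$ operations.

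**Applying a block.** Let $\deg f<m^3$. As in Proposition 2, we encode $f$ as an operator. For $0\le\ell<m^2$, interpolate $V_\ell$ of degree less than $m$ with
$$V_\ell(m^2t)=[x^{m^2t+\ell}]f\qquad(0\le t<m).$$
With $\theta=x\partial$, we then have
$$f=V\chi,\qquad V=\sum_{\ell<m^2}x^\ell V_\ell(\theta),\qquad \chi=\sum_{t<m}x^{m^2t}.$$
Since $(\theta)_j=x^j\partial^j$, identity (4) converts $V$ to the form $\sum C_{ij}x^i\partial^j$, with order less than $m$ and degree less than $m^2+m$. The interpolations and conversions cost $\tilde O(m^3)$.

By [3], the product $LV$ costs $\tilde O(m^{\omega+1})$. It has order less than $2m$ and degree $O(m^2)$. Using $x^i\partial^j=x^{i-j}(\theta)_j$, write it as $\sum_hx^hU_h(\theta)$. There are $O(m^2)$ integers $h$, possibly negative, and $\deg U_h<2m$. Then
$$Lf=(LV)\chi=\sum_h\sum_{t<m}U_h(m^2t)\,x^{m^2t+h}.$$
Basis conversion and multipoint evaluation give this sum in $\tilde O(m^3)$ operations. One more truncated product, with $E$, completes the block.

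Over all blocks the cost is $\tilde O(m^{\omega+3})=\tilde O\big((K+Y)^{1+\omega/3}\big)$. $\square$
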